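# Algorithmic Insurance with Realized Losses

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Algorithmic insurance ties coverage to a classification threshold that minimizes conditional value-at-risk (CVaR). The threshold theorem of Bertsimas and Orfanoudaki applies CVaR after averaging out the errors and claims within each scenario. We study the CVaR of the loss that actually occurs, which need not be convex in the threshold.

**Methodology/results:** We characterize optimal thresholds when errors, claim counts and claim sizes are all random, and recover the earlier theorem as a special case. Our main result is that convexity returns at high volume. If claim sizes have a continuous component in the sense of being *spread out*, then for every sufficiently large number $N$ of decisions the optimum is unique and the cost-share equation is necessary and sufficient. With integer claim sizes there can be $\Omega(\sqrt N)$ local minima and several global ones. Even then, the objective is within $O(N^{-1/2})$ of an explicit strongly convex function, and this order is optimal. Bisection therefore attains excess CVaR $O(N^{-1/2})$, whereas the worst-case excess of the averaged threshold is $\Theta(\sqrt N)$.

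**Managerial implications:** A mandate should price each error by its marginal effect on the tail. When claims are rare, using average costs can multiply tail risk by a factor approaching 20 at the 95% level.

## 1. Introduction

In the diagnostic mammography setting of Bertsimas and Orfanoudaki (2021), henceforth BO, the risk-aware classifier generates about 0.3 paid missed-cancer claims per year. In most years there is no such claim, and in some years there is one worth millions of dollars. Capital is held against the second kind of year.

BO's main theorem shows that the CVaR-optimal threshold is unique and interior, and that it equates the calibrated probability with a tail-weighted cost share. Its loss variable is the *expected* loss in each scenario, so the number of errors and claims does not fluctuate. BO note in their electronic companion that using expected claim counts is an approximation, and that random counts would raise the tail of the payment.

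Removing the approximation changes the mathematics. The expected loss is convex in the threshold in every scenario, and CVaR preserves this convexity. The realized loss is a step function of the threshold, and its CVaR is a minimum of nonconvex functions. We determine which conclusions of the theorem survive.

### 1.1. Organization and Summary of Contributions

- We extend the cost-share equation, interiority and the closed forms to realized losses, with arbitrary scenario distributions. BO's theorem is the case in which no loss is left random within a scenario (Theorem 1).
- We prove uniqueness, strong convexity and sufficiency of the equation at high volume, when claim sizes are spread out (Theorem 2). The condition cannot be dropped. With one scenario and a Lipschitz calibration map, it is also necessary for convexity at almost every confidence level (Propositions 1 and 2).
- For arbitrary bounded claim sizes, we construct a convex surrogate with explicit constants and error $O(N^{-1/2})$. No convex surrogate achieves a better order in general (Theorem 3 and Proposition 2).
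- We determine the worst-case additive and multiplicative cost of mandating BO's threshold when losses are random (Proposition 3).

Section 2 reviews earlier work and states the model. Section 3 develops the threshold results, and Section 4 compares them with the averaged rule. Section 5 revisits the mammography example, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Problem Setting

### 2.1. Literature Review

Cost-share thresholds for expected loss are classical (Elkan 2001). Wang and Tang (2012) treat a set of possible cost matrices, and Xu et al. (2020) take a CVaR over class-conditional risks. As in BO, the closest work to ours, the risk measure there acts on quantities that have already been averaged over instances.

Changing the probability of a loss is called self-protection in insurance economics (Ehrlich and Becker 1972). Bensalem et al. (2020) study it under coherent risk measures. Chong (2026) shows that joint control of frequency and severity under CVaR is nonconvex even for a single Bernoulli loss. Bonesini et al. (2026) prove existence of equilibria in an AI insurance game with decision-dependent loss laws, and solve a mean–variance instance. These papers do not consider whether aggregating many decisions restores convexity.

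Granularity adjustments measure how idiosyncratic noise changes the tail risk of a given portfolio (Gordy and Marrone 2010). We need its effect on curvature in a decision variable. Claus and Spürkel (2018) establish strong convexity of CVaR when the law of the noise does not depend on the decision. Miller et al. (2021) give conditions for convexity of expected loss when it does.

We use the representations of CVaR in Rockafellar and Uryasev (2002). Our first-order condition is related to the CVaR gradient formula of Tamar et al. (2015). The proofs also borrow Glaeser's (1963) inequality, Bohman's (1960) kernel, exponential tilting, and the splitting approach to local limit theorems that goes back to Prokhorov (1952). To our knowledge, the convexity results and their converses are new.

### 2.2. Loss Model and Assumptions

We keep BO's classifier. Scores are uniform on $[0,1]$, and $p(u)$ is the probability of class 1 at score $u$. The map $p$ is continuous and strictly increasing from 0 to 1, with $\int_0^1p=1-\alpha$. Flagging scores above $\tau$ gives false positive and false negative probabilities
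$$a(\tau)=\int_\tau^1(1-p),\qquad b(\tau)=\int_0^\tau p .$$
By convexity, $a+b\le\bar\alpha:=\max\{\alpha,1-\alpha\}<1$. BO's trigonometric family, with $k\in(0,\pi/2]$, has inverse
$$p^{-1}(x)=\begin{cases}\alpha+\frac{\alpha}{k}\arcsin\big((\frac{x}{1-\alpha}-1)\sin k\big),&x\le1-\alpha,\\[2pt] 1-(1-\alpha)\sin\big(\frac k\alpha(1-x)\big)/\sin k,&x>1-\alpha.\end{cases}\tag{1}$$

A scenario $\Theta$ is drawn from an arbitrary distribution. Given $\Theta$, the cost pairs $(K_i,L_i)\in[0,M]^2$ are independent copies of a pair $(K,L)$ with positive conditional means. A zero cost represents an error that leads to no claim. The score–label pairs are i.i.d. and independent of the scenario and the costs.

Decision $i$ loses $Z_i(\tau)=K_i$ if it is a false positive, $L_i$ if it is a false negative, and zero otherwise. The total loss is
$$X(\tau)=A\,a(\tau)+B\,b(\tau)+\sum_{i=1}^N Z_i(\tau).\tag{2}$$
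Here $A,B\ge0$ are bounded functions of $\Theta$ that represent costs treated as fully diversified. BO's model is the case $N=0$ with finitely many equally likely scenarios. We call the case $A=B=0$ the *realized model*.

For $\beta\in(0,1)$, our objective is
$$G(\tau)=\mathrm{CVaR}_\beta(X(\tau))=\min_\nu F(\tau,\nu),\qquad F(\tau,\nu)=\nu+\frac{\mathbb E(X(\tau)-\nu)^+}{1-\beta}.$$
The minimizers $\nu$ are the *$\beta$-quantiles*, defined by $\mathbb P(X>\nu)\le1-\beta\le\mathbb P(X\ge\nu)$. The smallest is $\mathrm{VaR}_\beta$. Also, $\mathrm{CVaR}_\beta(X)=\max\mathbb E[\zeta X]$ over $0\le\zeta\le1/(1-\beta)$ with $\mathbb E\zeta=1$ (Rockafellar and Uryasev 2002). We call a maximizer a *tail weight*. Every feasible $\zeta$ has variance at most $\beta/(1-\beta)$.

## 3. Risk-Aware Threshold Design under Realized Losses

### 3.1. Threshold Characterization

Let $X_-=X(\tau)-Z_1(\tau)$. The *tail-marginal cost* of false positives is
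$$\tilde K(\tau,\nu)=\frac{N}{1-\beta}\,\mathbb E\big[(X_-+K_1-\nu)^+-(X_--\nu)^+\big].\tag{3}$$
Define $\tilde L$ in the same way with $L_1$. Both are zero if $N=0$.

**Theorem 1 (Threshold Characterization).** *Suppose that $A,B>0$, or that $\bar\alpha^N<1-\beta$.*

1. *$G$ has a minimizer. No rule that flags each instance independently, with a probability depending on its score, has smaller CVaR.*
2. *Every local minimizer $\tau^*$ lies in $(0,1)$. For every $\beta$-quantile $\nu$ of $X(\tau^*)$ there is a tail weight $\zeta$ such that*
$$p(\tau^*)=\frac{K^*}{K^*+L^*}=:p^*,\qquad K^*=\mathbb E[\zeta A]+\tilde K(\tau^*,\nu),\quad L^*=\mathbb E[\zeta B]+\tilde L(\tau^*,\nu).\tag{4}$$
*In the trigonometric family, $\tau^*$ is given by (1) with $x=p^*$.*
3. *If $N=0$, then $\tau^*$ is unique and $(\tau^*,\zeta)$ is a saddle point of $\mathbb E[\zeta X(\tau)]$.*

For $N=0$ this is BO's Theorem 1. For $N\ge1$, an error is charged for the amount by which it pushes the total above the quantile. A large claim can therefore matter in a benign scenario that BO's weights ignore.

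A volume condition is needed. Take $A=B=0$, constant costs and $\alpha^N>1-\beta$, and choose $\delta>0$ with $a(\delta)^N\ge1-\beta$. Then $G\ge NK=G(0)$ on $[0,\delta]$, and $G\ge Nb(\delta)L$ elsewhere. For large $L$, it is optimal to flag everything.

### 3.2. Uniqueness and Hidden Convexity

From now on we work in the realized model, where
$$F_\tau=p\,\tilde L-(1-p)\tilde K.\tag{5}$$
We assume that $p(t)-p(s)\ge p_{\min}(t-s)$ for $s<t$, with $p_{\min}>0$. BO verify this for the trigonometric family with $k<\pi/2$ and for the binormal model. We also fix positive constants $\underline c$, $v$ and $\bar c\le M$ such that, for all $\tau$,
$$\mathbb E[K+L\mid\Theta]\ge\underline c,\qquad \max\{\mathbb E[K\mid\Theta],\mathbb E[L\mid\Theta]\}\le\bar c,\qquad \mathrm{Var}(Z_1(\tau)\mid\Theta)\ge v .$$
These constants always exist when there are finitely many scenarios. A function $f$ is *$\eta$-convex* if $f(\tau)-\eta\tau^2/2$ is convex.

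Let $\mathcal K$ and $\mathcal L$ be the laws of $K$ and $L$ in a scenario. The scenario is *spread out* if some convolution power of $(\mathcal K+\mathcal L)/2$ has a nonzero absolutely continuous part. For example, it suffices that paid false negative claims have a density. The false positive cost may then be constant.

**Theorem 2 (Uniqueness and Hidden Convexity).** *Suppose there are finitely many scenarios, all spread out. Fix $\beta\in(0,1)$ and $\delta\in(0,1/2)$. There are $C$ and $N_0$ such that for every $N\ge N_0$:*

1. *$G$ is $(\frac12N\underline c\,p_{\min}-C\sqrt N)$-convex on $[\delta,1-\delta]$.*
2. *$G$ has exactly one local minimizer $\tau^*$ on $[0,1]$.*
3. *For every $\tau\in(0,1)$ and every $\beta$-quantile $\nu$ of $X(\tau)$, the quantity $F_\tau(\tau,\nu)$ has the sign of $\tau-\tau^*$. Hence (4) is necessary and sufficient, and bisection locates $\tau^*$.*

The theorem is exact at each sufficiently large $N$, and it allows scenarios to be tied at the quantile. It does not follow from the convergence of $G/N$ to a convex limit, since Proposition 2 below has such a limit as well.

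The calibration map supplies curvature of order $N$. Randomness contributes terms of order $N^{3/2}$ and of either sign. We show that these terms complete a square, up to a remainder of order $\sqrt N$.

### 3.3. Arbitrary Claim Sizes

Without the spread-out condition, we add a noise whose size is comparable to one claim. Let $\xi=M(\xi_1+\xi_2)$, where $\xi_1$ and $\xi_2$ are independent of each other and of the loss, with densities
$$\kappa_1(x)=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2},\qquad \kappa_2(x)=\tfrac14e^{-|x|/2}.$$
Set $\hat G(\tau)=\mathrm{CVaR}_\beta(X(\tau)+\xi)$, $\sigma^2=(N-2)v$, and $N_1=4\beta/((1-\beta)(1-\bar\alpha))$.

**Theorem 3 (Optimal-Order Convex Surrogate).** *For any scenario distribution and any $N\ge\max\{3,N_1\}$, the function $\hat G$ is $\eta$-convex on $[0,1]$ and satisfies $G\le\hat G\le G+\varepsilon_N$, where*
$$\eta=\frac{N\underline c\,p_{\min}}2-\frac{11N^2\bar c^{\,2}M^2}{(1-\beta)\sigma^3},\qquad \varepsilon_N=\frac{14M^2}{(1-\beta)\sigma}.$$
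*If $\eta>0$, the minimizer $\hat\tau$ of $\hat G$ is interior. It is the unique solution of (4) with $X+\xi$ in place of $X$, and bisection locates it. Every minimizer $\tau^*$ of $G$ satisfies*
$$G(\hat\tau)-G(\tau^*)\le\varepsilon_N,\qquad |\hat\tau-\tau^*|\le\sqrt{2\varepsilon_N/\eta}.$$

For fixed cost laws, $\eta$ is of order $N$. The two bounds are then $O(N^{-1/2})$ and $O(N^{-3/4})$. Since $|F_\tau|\le N\bar c/(1-\beta)$, a total of $O(\log N)$ bisection steps gives excess CVaR $O(N^{-1/2})$. Each step evaluates one quantile and the two expectations in (3).

**Remark 1 (Other Risk Measures).** The constants worsen as $\beta$ increases, and $\eta$-convexity is preserved by mixtures and suprema. The convexity and approximation bounds therefore hold for every supremum of mixtures of CVaRs at levels in $[0,\beta]$. This includes convex combinations of the mean and CVaR, which BO use, up to scale, for the cost of retained risk.

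### 3.4. Sharpness

**Proposition 1 (Necessity of Spread-Out Claims).** *Let $p$ be Lipschitz, and suppose there are finitely many scenarios, none spread out. For almost every $\beta$ and every nondegenerate interval $I\subset(0,1)$, the function $G$ is nonconvex on $I$ for all large $N$.*

Uniqueness can fail too, at arbitrarily high volume.

**Proposition 2 (Integer Claims).** *Let $p$ be Lipschitz and $\beta\in(0,1)$. In scenario 1, of probability $(1+\beta)/2$, let $K=L=1$. In scenario 2, let $L=2$ and let $K\in\{4,6\}$ have mean $\gamma\in[4,6]$. There is $c>0$ such that for all large $N$:*

1. *For every $\gamma$, the function $G$ has at least $c\sqrt N$ local minimizers.*
2. *For every $\gamma$ and every convex $f$, we have $\sup_\tau|G-f|\ge c/\sqrt N$.*
3. *For some $\gamma$, the function $G$ has at least two global minimizers.*

Thus Theorem 2 needs a condition on claim sizes, and the order of $\varepsilon_N$ cannot be improved. Parts 1 and 2 include $\gamma=4$, where costs are constant within each scenario, as in BO.

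## 4. The Cost of Ignoring Claim Randomness

Applied to the realized model, BO's rule chooses the minimizer $\tau_{\rm av}$ of
$$\Psi(\tau)=\mathrm{CVaR}_\beta\big(\mathbb E[X(\tau)\mid\Theta]\big).$$

**Proposition 3 (Risk Penalty of Averaging).** *For every $N\ge1$,*
$$0\le G-\Psi\le\frac M2\sqrt{\frac{\beta N}{1-\beta}},\qquad G(\tau_{\rm av})-\min G\le\frac M2\sqrt{\frac{\beta N}{1-\beta}},\qquad G(\tau_{\rm av})\le\frac{\min G}{1-\beta}.$$
*Moreover:*

1. *For every $p$ and every $\beta>1/2$, there are two equally likely scenarios with constant costs for which $G(\tau_{\rm av})-\min G\ge c\sqrt N$ for all large $N$, with $c>0$.*
2. *No smaller factor than $1/(1-\beta)$ is valid for all calibration maps, cost laws and volumes.*

The first bound implies that optimal thresholds converge to $\tau_{\rm av}$, so BO's threshold is the infinite-volume limit of ours. The dollar penalty for using it can nevertheless diverge. In part 1 it grows like $\sqrt N$, while the penalty of $\hat\tau$ on the same instances is $O(N^{-1/2})$.

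## 5. Case Study

A short calculation from BO's rounded inputs indicates the size of the effect. In their diagnostic setting they report a CVaR of \$10.0 million, of which about \$8.5 million is work-up cost. The expected number of paid missed-cancer claims is about 0.28.

Their two most severe false negative tiers have probabilities 17.5% and 4%, with mean claims of \$3.19 million and \$5.93 million. The event that one of these tiers occurs and at least one such claim is paid has probability about $0.215(1-e^{-0.28})=5.25\%$. The mean liability on this event is about
$$\frac{0.28\,(0.175\times3.19+0.04\times5.93)}{0.0525}\approx4.2\text{ million dollars}.$$
CVaR at the 95% level is at least the mean loss on any event of probability at least 5%. The realized CVaR at their threshold is therefore at least about \$12.7 million. Its liability part is nearly three times the averaged figure.

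## 6. Discussion

### 6.1. Managerial Implications

Insurers can keep the cost-share form of the mandate and replace scenario averages by the tail-marginal costs (3). With fixed payment schedules, the realized objective can have many local minima. Smoothing removes them at high volume, at a vanishing cost.

### 6.2. Limitations and Future Research Directions

The volume $N_0$ in Theorem 2 is not explicit. The constants in Theorem 3 are conservative, and they do not certify convexity in the mammography example, where claims are very rare. Theorem 1 and Proposition 3 do apply there.

We assume bounded costs and conditional independence. Per-occurrence limits fit the model, but aggregate limits do not. Exact convexity remains open when only some scenarios are spread out.

### 6.3. Conclusions

The cost-share equation extends to realized losses. At high volume, uniqueness extends as well if claims are spread out. Otherwise the objective is still convex up to an error of order $N^{-1/2}$, which is the best possible.

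# Electronic Companion

Section EC.1 collects the structural lemmas, and Section EC.2 proves the main results. In Section EC.1 and in the proofs of Theorems 2 and 3, we choose the monetary unit so that $M=1$. The positive constants $c$ and $C$ may change from line to line, but never depend on $N$ or on the threshold.

## EC.1. Supplementary Structural Results

### EC.1.1. Reduction to Chords

Let $X_{a,b}$ be the realized loss with error probabilities $(a,b)$. Write $R(a,b)=\mathrm{CVaR}_\beta(X_{a,b}+\xi)$. In this section $\xi$ is any independent integrable noise, possibly zero.

**Lemma 1 (Growth).** *Let $N\ge N_1$, $a+b\le\bar\alpha$, and $d_1,d_2\ge0$ with $a+b+d_1+d_2\le1$. Then*
$$\frac N2\operatorname*{ess\,inf}\mathbb E[d_1K+d_2L\mid\Theta]\le R(a+d_1,b+d_2)-R(a,b)\le\frac{N\,\mathbb E[d_1K+d_2L]}{1-\beta}.$$

*Proof.* Let $r=1-a-b$, and let $T\sim\mathrm{Bin}(N,r)$ count the correct decisions. Independently turn each of them into a false positive with probability $d_1/r$ or a false negative with probability $d_2/r$, using fresh costs. The added loss $Y\ge0$ has mean $N\mathbb E[d_1K+d_2L]$, which gives the upper bound.

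Let $\zeta$ be a tail weight that is a function of $X_{a,b}+\xi$. The increase in CVaR is at least
$$\mathbb E[\zeta Y]=r^{-1}\,\mathbb E\big[\zeta T\,\mathbb E[d_1K+d_2L\mid\Theta]\big].$$
By Cauchy–Schwarz and $N\ge N_1$, we have $\mathbb E[\zeta T]\ge Nr-\sqrt{\beta Nr/(1-\beta)}\ge Nr/2$. ∎

For $\tau_0<\tau_1$, the *chord* $(a_s,b_s)$, $s\in[\tau_0,\tau_1]$, interpolates $(a(\cdot),b(\cdot))$ linearly between the endpoints. Its slopes satisfy $|\dot a|+|\dot b|=1$.

**Lemma 2 (Chords).** *Let $N\ge N_1$. Suppose that on every chord with endpoints in an interval $I$, the value $R(a_s,b_s)$ exceeds the linear interpolation of its endpoint values by at most $\frac\Gamma2(s-\tau_0)(\tau_1-s)$. Then $R(a(\cdot),b(\cdot))$ is $(\frac12N\underline c\,p_{\min}-\Gamma)$-convex on $I$.*

*Proof.* The function $a-b$ is affine, and $b$ is $p_{\min}$-convex. Hence
$$a_s-a(s)=b_s-b(s)=:d\ge\tfrac12p_{\min}(s-\tau_0)(\tau_1-s).$$
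Lemma 1 gives $R(a(s),b(s))\le R(a_s,b_s)-N\underline c\,d/2$. Combine this with the hypothesis. ∎

### EC.1.2. Curvature along a Chord

Fix a scenario and a chord. One decision has loss law
$$\mu=\mu_s=(1-a_s-b_s)\delta_0+a_s\mathcal K+b_s\mathcal L .$$
Its variance is at least $v$, because variance is concave under mixing. Put
$$w(y)=\dot a\,\mathcal K((y,\infty))+\dot b\,\mathcal L((y,\infty))\quad\text{for }y\ge0,$$
and $w(y)=0$ for $y<0$. Then $w$ is supported in $[0,1]$, with $\|w\|_\infty\le1$ and $\|w\|_1\le\bar c\le1$. For smooth $\varphi$ we have $\frac{d}{ds}\int\varphi\,d\mu_s=\int\varphi'w$.

Suppose $\xi$ has a smooth bounded density $\kappa$, and let $H(s,\nu)=\mathbb E[(X_{a_s,b_s}+\xi-\nu)^+\mid\Theta]$. With $g=\mu^{*(N-2)}*\kappa$, the product rule gives
$$H_{ss}=N(N-1)\,w*w*g,\qquad H_{s\nu}=-N\,w*\mu*g,\qquad H_{\nu\nu}=\mu*\mu*g,$$
all evaluated at $\nu$. The second derivative of $H$ in the direction $(1,Nt)$ is therefore
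$$Q=N^2\big((w-t\mu)^{*2}*g\big)(\nu)-N(w*w*g)(\nu).\tag{EC.1}$$
The next lemma is the key cancellation.

**Lemma 3 (Completing the Square).** *Let $g\ge0$ be any $C^2$ function on $\mathbb R$ with $\|g''\|_\infty\le D$, and put $\bar g=(\mu*\mu*g)(\nu)$. Suppose $\sup_{[\nu-2,\nu]}g\le\Lambda(\bar g+\epsilon)$ with $\epsilon\ge0$. Then for all real $t$,*
$$\big((w-t\mu)^{*2}*g\big)(\nu)\ge-(1+2\Lambda)D\bar c^{\,2}-\epsilon(1+|t|)^2 .$$

*Proof.* Let $m=\int w$ and $r=m-t$. The signed measure $w-m\mu$ has total mass zero and total variation at most $2\bar c$. Its distribution function $V$ thus vanishes outside $[0,1]$ and satisfies $|V|\le\bar c$. Integrating by parts, the left side equals
$$r^2\bar g+2r(V*\mu*g')(\nu)+(V*V*g'')(\nu).$$
The last term is at least $-D\bar c^{\,2}$.

The inequality $0\le g(x)+g'(x)h+Dh^2/2$ holds for all $h$, which gives Glaeser's inequality $(g')^2\le2Dg$. So the middle term is at least
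$$-2|r|\,\bar c\sqrt{2D\Lambda(\bar g+\epsilon)}\ \ge\ -r^2(\bar g+\epsilon)-2D\Lambda\bar c^{\,2}.$$
Add the three terms and use $|r|\le1+|t|$. ∎

### EC.1.3. Spread-Out Claims

**Lemma 4 (Uniform Local Limit).** *Fix $n_0$, $\epsilon_0\in(0,1)$, $C_0>0$, and a uniform law $U$ on an interval. Consider probability measures $\mu$ on $[0,1]$ with $\mu^{*n_0}\ge\epsilon_0U$, and write $\bar\mu$ for the mean. For large $n$, uniformly in $\mu$, we have $\mu^{*n}=g_n\,dx+\varsigma_n$, where both parts are nonnegative and:*

1. *$\varsigma_n$ has mass at most $e^{-cn}$.*
2. *$\|g_n^{(i)}\|_\infty\le Cn^{-(i+1)/2}$ for $0\le i\le4$.*
3. *$g_n(x)\ge c/\sqrt n$ whenever $|x-n\bar\mu|\le C_0\sqrt n$.*

*Proof.* Write $\mu^{*n_0}=\epsilon_0U+(1-\epsilon_0)U'$, and expand the $l=\lfloor n/n_0\rfloor$ such factors of $\mu^{*n}$. Let $g_n$ collect the terms with at least $\epsilon_0l/2$ factors $U$. Hoeffding's inequality gives part 1.

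Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$, the Fourier transform satisfies $|\hat g_n(u)|\le(1+cu^2)^{-cn}$. For large $n$ it follows that $|\hat g_n(u/\sqrt n)|\le C(1+u^2)^{-4}$. Fourier inversion gives part 2.

The variance $\sigma_\mu^2$ lies in $[\epsilon_0\mathrm{Var}(U)/n_0,\,1]$. By Taylor expansion of $\hat\mu$ and part 1,
$$\hat g_n(u/\sqrt n)\,e^{-iu\sqrt n\bar\mu}-e^{-\sigma_\mu^2u^2/2}\to0,$$
uniformly in $\mu$ and locally uniformly in $u$. By dominated convergence, $\sqrt n\,g_n(n\bar\mu+x\sqrt n)$ differs from the $\mathcal N(0,\sigma_\mu^2)$ density by $o(1)$, uniformly in $x$ and $\mu$. This proves part 3. ∎

Now assume the hypotheses of Theorem 2, and consider chords with endpoints in $[\delta,1-\delta]$. All three mixing weights of $\mu_s$ are bounded below, so
$$\mu_s\ge c(\delta_0+\mathcal K+\mathcal L),\qquad e^{-C|s-s'|}\mu_s\le\mu_{s'}\le e^{C|s-s'|}\mu_s.\tag{EC.2}$$
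A nonzero absolutely continuous measure dominates a nonzero bounded integrable density $\psi$, and $\psi*\psi$ is continuous and nonzero. Hence, in each scenario, Lemma 4 applies uniformly to the laws $\mu_s$. For fixed $\lambda_0$, it also applies uniformly to the tilted laws proportional to $e^{-\lambda x}\mu_s(dx)$ with $0\le\lambda\le\lambda_0$, because these dominate $e^{-\lambda_0}\mu_s$.

**Lemma 5 (Movement of the Quantile).** *On these chords and for large $N$, the quantile $\nu_s=\mathrm{VaR}_\beta(X_{a_s,b_s})$ is $CN^{3/2}$-Lipschitz in $s$.*

*Proof.* Fix $s$, and write $\nu=\nu_s$ and $X=X_{a_s,b_s}$. Let scenario $j$ have probability $\pi_j$, conditional law $\mathbb P_j$, and mean $m_j$ per decision. The means are bounded below, so Chebyshev's inequality gives $\nu\ge c_1N$ for large $N$, with $c_1>0$.

*Step 1: splitting the scenarios.* Choose $\epsilon\in(0,1)$ so that no set of scenarios has probability in $(\beta,\beta/(1-\epsilon)]$. Call $j$ *low* if $\nu>Nm_j+\sqrt{N/\epsilon}$. In that case $\mathbb P_j(X<\nu)\ge1-\epsilon$. Since $\mathbb P(X<\nu)\le\beta$, the low scenarios have total probability $\pi_{\rm low}\le\beta/(1-\epsilon)$, and hence $\pi_{\rm low}\le\beta$. Put
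$$S_1=\sum_{j\text{ not low}}\pi_j\mathbb P_j(X\le\nu),\qquad S_0=\sum_{j\text{ low}}\pi_j\mathbb P_j(X>\nu).$$
From $\beta\le\mathbb P(X\le\nu)=S_1+\pi_{\rm low}-S_0$ we obtain $S_0\le S_1$.

*Step 2: mass just above the quantile.* We claim that if $j$ is not low and $0\le y\le1$, then
$$\mathbb P_j(\nu<X\le\nu+y)\ge\frac{cy}{\sqrt N}\,\mathbb P_j(X\le\nu).\tag{EC.3}$$
If $\nu\ge Nm_j$, this follows from Lemma 4(3).

Otherwise, let $z=\int e^{-\lambda x}d\mu_s$ and $\mu^\lambda=z^{-1}e^{-\lambda x}\mu_s$. We have $z\ge\mu_s(\{0\})\ge1-\bar\alpha$, so the mean of $\mu^\lambda$ is at most $1/(\lambda(1-\bar\alpha))$. That mean therefore equals $\nu/N$ for some $0<\lambda\le1/(c_1(1-\bar\alpha))$.

Now $\mu_s^{*N}(dx)=z^Ne^{\lambda x}(\mu^\lambda)^{*N}(dx)$. This gives $\mathbb P_j(X\le\nu)\le z^Ne^{\lambda\nu}$. With Lemma 4(3), it also gives $\mathbb P_j(\nu<X\le\nu+y)\ge z^Ne^{\lambda\nu}cy/\sqrt N$. The claim follows.

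*Step 3: moving along the chord.* Let $h=|s'-s|$ and $\theta=e^{CNh}$. By (EC.2), passing from $s$ to $s'$ changes the probability of any event by at most a factor $\theta$. Using (EC.3) and $S_0\le S_1$,
$$\begin{aligned}\mathbb P(X_{a_{s'},b_{s'}}\le\nu+y)-\mathbb P(X\le\nu)&\ge\big[\theta^{-1}(1+cy/\sqrt N)-1\big]S_1-(\theta-1)S_0\\&\ge\big[\theta^{-1}(1+cy/\sqrt N)-\theta\big]S_1 .\end{aligned}$$
The last expression vanishes for $y=\sqrt N(\theta^2-1)/c$. If $h\le c'N^{-3/2}$ with $c'$ small, then $y\le1$ and $y\le CN^{3/2}h$. Thus $\nu_{s'}\le\nu_s+CN^{3/2}h$. Exchanging $s$ and $s'$ and subdividing the chord completes the proof. ∎

## EC.2. Proofs

### EC.2.1. Proof of Theorem 1

*Part 1.* The function $F$ is continuous and $\nu$ can be restricted to a compact set, so $G$ is continuous and has a minimizer.

Consider a rule that flags a share $1-\tau$ of instances. Since $p$ increases, its false negative probability is $b(\tau)+d$ for some $d\ge0$. Its false positive probability is then $a(\tau)+d$. Turning correct decisions into errors only increases the loss, so its CVaR is at least $G(\tau)$.

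*Part 2.* Let $\nu$ be a $\beta$-quantile at $\tau^*$. We first show that $K^*,L^*>0$ for every tail weight. This is clear if $A,B>0$.

Otherwise $\bar\alpha^N<1-\beta$. Suppose $\tilde K=0$. Then $K_1>0$ implies $X_-<\nu$ almost surely. Given $\Theta$, the cost $K_1$ is independent of $X_-$ and is positive with positive probability, so $X_-<\nu$ almost surely. By symmetry, $X-Z_i<\nu$ for every $i$. Hence $X\ge\nu$ requires all $N$ decisions to be errors, which gives $\mathbb P(X\ge\nu)\le\bar\alpha^N<1-\beta$. This is a contradiction. The same argument applies to $\tilde L$.

The pair $(\tau^*,\nu)$ is a local minimizer of $F$. Let $\mathcal Z$ be the set of $\zeta$ with values in $[0,1/(1-\beta)]$ that equal $1/(1-\beta)$ on $\{X>\nu\}$ and zero on $\{X<\nu\}$. The members of $\mathcal Z$ with mean one are tail weights.

Condition on the $3^N$ error patterns, whose probabilities are $C^1$ in $\tau$. Differentiating these probabilities gives $a'\tilde K+b'\tilde L$. Differentiating the positive part gives the terms in $A$, $B$ and $\nu$. The directional derivative of $F$ in the direction $(h,y)$ is thus
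$$\max_{\zeta\in\mathcal Z}\Big\{h\big[p(\tau^*)L^*(\zeta)-(1-p(\tau^*))K^*(\zeta)\big]+y\,[1-\mathbb E\zeta]\Big\},$$
where $K^*(\zeta)$ and $L^*(\zeta)$ are as in (4). By weak-star compactness of $\mathcal Z$, the pairs of bracketed quantities form a compact convex set in $\mathbb R^2$.

If $\tau^*$ is interior, the derivative is nonnegative in every direction. By separation the set contains the origin, which gives (4).

If $\tau^*=0$, the derivative is nonnegative whenever $h\ge0$. Separation then gives a $\zeta$ with $\mathbb E\zeta=1$ and $-K^*(\zeta)\ge0$, which is impossible. The case $\tau^*=1$ is symmetric.

*Part 3.* For $N=0$, $G$ is an attained maximum of the strictly convex functions $\mathbb E[\zeta A]a+\mathbb E[\zeta B]b$, so it is strictly convex. Equation (4) says that $\tau^*$ minimizes the function indexed by the tail weight $\zeta$. This is the saddle property. ∎

### EC.2.2. Proof of Theorem 2

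*Step 1: the ends of the interval.* Take $\xi=0$ in Lemma 1. For $\tau<\tau'\le2\delta$, compare both $G(\tau)$ and $G(\tau')$ with $R(a(\tau'),b(\tau))$. This gives
$$\frac{G(\tau')-G(\tau)}{\tau'-\tau}\le\frac{N\bar c\,p(2\delta)}{1-\beta}-\frac N2\big(1-p(2\delta)\big)\min_j\mathbb E[K\mid\Theta=j].$$
We may decrease $\delta$ so that the right side is at most $-cN$. By symmetry, we may also assume that the difference quotients of $G$ on $[1-2\delta,1]$ are at least $cN$.

*Step 2: curvature in directions of bounded slope.* Fix a scenario and a chord with endpoints in $[\delta,1-\delta]$. Temporarily let $\xi$ be centered Gaussian, with density $\kappa$. By Lemma 4, the function $g$ in (EC.1) splits as $g^{\circ}+\varsigma_{N-2}*\kappa$, where $g^{\circ}=g_{N-2}*\kappa\ge0$. The derivative bounds of Lemma 4 hold for $g^\circ$, whatever the variance of $\xi$.

The measure $\mathcal K+\mathcal L$ has infinite support, since the scenario is spread out. Hence $P\mapsto\int|P|\,d(\mathcal K+\mathcal L)$ is a norm on polynomials of degree at most three. By (EC.2), $\mu*\mu\ge c(\mathcal K+\mathcal L)$. Equivalence of norms then gives
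$$\sup_{[0,2]}|P|\le C\int|P|\,d(\mu*\mu).$$
Apply this to the cubic Taylor polynomial of $y\mapsto g^\circ(\nu-y)$, whose error on $[0,2]$ is $O(N^{-5/2})$. Because $g^\circ\ge0$, we obtain, for every $\nu$,
$$\sup_{[\nu-2,\nu]}g^\circ\le C\big((\mu*\mu*g^\circ)(\nu)+N^{-5/2}\big).$$

Let $|t|\le C\sqrt N$, with the constant of Lemma 5. By Lemma 3, the contribution of $g^\circ$ to $Q$ is at least
$$-N^2\big(CN^{-3/2}+N^{-5/2}(1+|t|)^2\big)-CN\cdot N^{-1/2}\ge-C\sqrt N .$$
In the contribution of $\varsigma_{N-2}*\kappa$, the $t^2$ term is nonnegative. Since $\|w\|_\infty\le1$ and $\|w\|_1\le1$, the remaining terms are at least $-N^2(1+2|t|)e^{-cN}$.

Thus $Q\ge-C\sqrt N$, uniformly in $\nu$ and in the variance of $\xi$. Average over scenarios and let that variance tend to zero. For some $\Gamma=C\sqrt N$, the function
$$(s,\nu)\mapsto\nu+\frac{\mathbb E(X_{a_s,b_s}-\nu)^+}{1-\beta}+\frac\Gamma2s^2$$
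is then convex along every line whose slope is within the Lipschitz bound of Lemma 5.

*Step 3: conclusion.* By Lemma 5, the line through $(\tau_0,\nu_{\tau_0})$ and $(\tau_1,\nu_{\tau_1})$ is such a line. Along it, the function above is at least $R(a_s,b_s)+\Gamma s^2/2$, with equality at the endpoints. Lemma 2 now proves part 1. Together with Step 1, this proves part 2 for large $N$.

For part 3, note that $F(\cdot,\nu)\ge G$, with equality at $\tau$, and that $F(\cdot,\nu)$ is differentiable. A convex function touched from above by a differentiable function has the same derivative at that point. So $F_\tau=G'$ on $(\delta,1-\delta)$.

On $(0,\delta]$, Step 1 gives $F(\tau-h,\nu)\ge F(\tau,\nu)+cNh$, so $F_\tau<0$. Similarly, $F_\tau>0$ on $[1-\delta,1)$. Finally, $\tilde K,\tilde L>0$ for large $N$ by the proof of Theorem 1, so (5) shows that (4) is equivalent to $F_\tau=0$. ∎

### EC.2.3. Proof of Theorem 3

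*Step 1: the noise.* We have
$$\kappa_1(x)=\pi^{-2}\Big(\int_{-\pi/2}^{\pi/2}\cos u\,\cos(ux)\,du\Big)^2 .$$
By Plancherel's theorem, $\kappa_1$ is a probability density with variance 1, and its Fourier transform vanishes outside $[-\pi,\pi]$. On $[-\frac12,\frac12]$ it is at least $\kappa_1(\frac12)=32/(9\pi^2)>0.36$. The density $\kappa_2$ has variance 8, so $\mathbb E\xi^2=9$.

Let $Z,Z'$ be independent with law $\mu$. For $|u|\le\pi$,
$$|\hat\mu(u)|^2=\mathbb E\cos(u(Z-Z'))\le1-4vu^2/\pi^2 .$$
Hence $|\hat\mu(u)|^{N-2}\le e^{-2\sigma^2u^2/\pi^2}$. By Fourier inversion, $g_1=\mu^{*(N-2)}*\kappa_1$ satisfies
$$\|g_1\|_\infty\le\frac{\sqrt{\pi/8}}{\sigma}\le\frac{0.63}\sigma,\qquad \|g_1''\|_\infty\le\frac{\sqrt{\pi/8}}{\sigma}\cdot\frac{\pi^2}{4\sigma^2}\le\frac{1.55}{\sigma^3}.$$

*Step 2: convexity.* The function $g=g_1*\kappa_2$ obeys the same bounds, and also $g(x)\le e^{|x-y|/2}g(y)$. So Lemma 3 applies with $\Lambda=e$ and $\epsilon=0$. Since $1.55(1+2e)<10$ and $\sigma^2\le N$, equation (EC.1) gives, for all $t$ and $\nu$,
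$$Q\ge-\bar c^{\,2}\big(10N^2/\sigma^3+N/\sigma\big)\ge-11\bar c^{\,2}N^2/\sigma^3 .$$
Put $\Gamma=11\bar c^{\,2}N^2/((1-\beta)\sigma^3)$. Then $\nu+\mathbb EH/(1-\beta)+\Gamma s^2/2$ is jointly convex in $(s,\nu)$. Minimizing over $\nu$ preserves convexity, and Lemma 2 shows that $\hat G$ is $\eta$-convex.

*Step 3: approximation.* By symmetry of $\xi$,
$$\Delta(x):=\mathbb E(x+\xi)^+-x^+=\mathbb E(\xi-|x|)^+ .$$
This function is nonnegative and decreases in $|x|$, with $\Delta(0)\le3/2$ and $\int\Delta=9/2$.

Since $\mu^{*N}*\kappa_1\le0.63/\sigma$, every interval of length one has probability at most $0.63/(0.36\sigma)=1.75/\sigma$ under $X$. Therefore, for every $\nu$,
$$0\le\mathbb E\Delta(X-\nu)\le\frac{1.75}\sigma\cdot2\sum_{n\ge0}\Delta(n)\le\frac{1.75}{\sigma}\Big(3+\frac92\Big)<\frac{14}\sigma .$$
Dividing by $1-\beta$ and minimizing over $\nu$ gives $G\le\hat G\le G+\varepsilon_N$.

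*Step 4: the minimizer.* Let $\eta>0$. The smoothed tail-marginal costs are positive, because $\xi$ has full support. The smoothed version of (5) is thus negative at 0 and positive at 1, so $\hat\tau$ is interior. As in the proof of Theorem 2, it equals $\hat G'$ on $(0,1)$. This gives the characterization and justifies bisection. Finally,
$$G(\hat\tau)+\tfrac\eta2(\tau^*-\hat\tau)^2\le\hat G(\hat\tau)+\tfrac\eta2(\tau^*-\hat\tau)^2\le\hat G(\tau^*)\le G(\tau^*)+\varepsilon_N .$$
Both bounds follow, since $G(\tau^*)\le G(\hat\tau)$. ∎

### EC.2.4. Proof of Proposition 1

For fixed $N$, the law of $X(\tau)$ is a mixture of finitely many fixed singular measures, with weights that are $C^1$ in $\tau$. At almost every $x$, all their distribution functions have derivative zero.

Let $S(\tau,x)=\mathbb P(X(\tau)>x)$. For each $x$, the critical values of $S(\cdot,x)$ form a null set, by Sard's theorem. By Fubini's theorem, almost every $\beta$ has the following property: for all $N$ and almost all $x$, the number $1-\beta$ is not a critical value of $S(\cdot,x)$. Fix such a $\beta$ that is not the probability of a set of scenarios.

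Let $m_j(\tau)$ be the mean loss per decision in scenario $j$. Then $\mathrm{VaR}_\beta(X(\tau))/N\to\mathrm{VaR}_\beta(m_\Theta(\tau))$. The limit is not constant on the interior of $I$, because each strictly convex $m_j$ takes any value at most twice. For large $N$, VaR therefore takes two different values at interior points of $I$.

Choose $x$ strictly between these values and outside the two null sets above. The intermediate value theorem gives an interior $\tau$ with $S(\tau,x)=1-\beta$, and then $D:=S_\tau(\tau,x)\ne0$. In particular, $G(\tau)=F(\tau,x)$ and
$$S(\tau+h,x+y)=1-\beta+Dh+o(|h|+|y|).$$
Integrating $F_\nu=1-S/(1-\beta)$ gives, for fixed $t$,
$$F(\tau\pm h,x\pm th)=F(\tau\pm h,x)-\frac{tDh^2}{1-\beta}+o(h^2).$$
Since $p$ is Lipschitz, $F_\tau(\cdot,x)$ is Lipschitz with some constant $C_N$. Hence
$$G(\tau+h)+G(\tau-h)-2G(\tau)\le\Big(C_N-\frac{2tD}{1-\beta}\Big)h^2+o(h^2).$$
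This is negative for a suitable $t$ and small $h$. ∎

### EC.2.5. Proof of Proposition 2

Write $\pi_1=(1+\beta)/2$, $\pi_2=(1-\beta)/2$ and $q=a+b$, and let $T_n\sim\mathrm{Bin}(n,q(\tau))$. Scenario 2 fills half of the tail in the averaged problem, so
$$\Psi=\tfrac N2\big[(1+\gamma)a+3b\big].$$
Its minimizer $\tau_\gamma$ satisfies $p(\tau_\gamma)=(1+\gamma)/(4+\gamma)\ge5/8$. Choose a compact interval $I\subset(0,1)$ that contains all $\tau_\gamma$ in its interior and on which $q'=2p-1\ge1/8$. All estimates below are uniform in $\tau\in I$ and $\gamma$.

In scenario 1 the loss is $T_N$, and in scenario 2 it is at least $2T_N$. For $x\le\frac32Nq$ we thus have
$$\mathbb P(X>x)=\pi_1\mathbb P(T_N>x)+\pi_2-O(e^{-cN}).$$
By the central limit theorem, every $\beta$-quantile equals
$$Nq+z\sqrt{Nq(1-q)}+o(\sqrt N),\tag{EC.4}$$
where $z$ is the upper $\pi_2/\pi_1$ point of the standard normal law.

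Call $\tau\in I$ a *corner* if $\mathbb P(X(\tau)>n)=1-\beta$ for some integer $n$. Since $X$ is integer-valued, both $n$ and $n+1$ are then $\beta$-quantiles. Also, $\mathbb P(T_N>n)=\pi_2/\pi_1+O(e^{-cN})$. By (EC.4) and the de Moivre–Laplace theorem, $f:=\mathbb P(T_{N-1}=n)\ge c/\sqrt N$.

For $\nu\in\{n,n+1\}$, equation (5) reads
$$(1-\beta)F_\tau=\pi_1Nq'\,\mathbb P(T_{N-1}\ge\nu)+\pi_2N\big(2p-\gamma(1-p)\big)+o(1).$$
The probability on the right equals $\mathbb P(T_N>n)+(1-q)f$ for $\nu=n$, and $\mathbb P(T_N>n)-qf$ for $\nu=n+1$. Consequently, for some $c_0>0$,
$$F_\tau(\tau,n)\ge\Psi'(\tau)+c_0\sqrt N,\qquad F_\tau(\tau,n+1)\le\Psi'(\tau)-c_0\sqrt N.\tag{EC.5}$$
A corner is never a local minimizer of $G$, because both derivatives would have to vanish there.

*Part 1.* For small $c_1>0$, we have $|\Psi'|\le c_0\sqrt N/2$ on the window $|\tau-\tau_\gamma|\le c_1/\sqrt N$. Both $F(\cdot,n)$ and $F(\cdot,n+1)$ touch $G$ from above at a corner. By (EC.5), each corner in the window is therefore a strict local maximizer of $G$.

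By (EC.4), VaR rises by at least $c\sqrt N$ across the window. Each integer that it passes yields a corner, by the intermediate value theorem. These corners are distinct, because $X$ charges every integer in $[0,N]$. There is a local minimizer between any two consecutive ones.

*Part 2.* Each of $\tilde K/N$ and $\tilde L/N$ is the expectation of a bounded function of the error pattern and the costs. Its derivative in $\tau$ is a covariance with the derivative of the log-likelihood of the pattern. On $I$, the latter is a sum of $N-1$ independent, bounded, centered terms, so the covariance is $O(\sqrt N)$. Hence $F_\tau(\cdot,\nu)$ is $CN^{3/2}$-Lipschitz on $I$.

At a corner in the window, it follows that
$$G(\tau\pm h)\le G(\tau)-\tfrac12c_0\sqrt N\,h+CN^{3/2}h^2 .$$
Taking $h=c_0/(4CN)$ shows that $G(\tau)$ exceeds both $G(\tau\pm h)$ by at least $c/\sqrt N$. Every convex function must miss one of these three values by at least half that amount.

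*Part 3.* By the first bound in Proposition 3, all minimizers of $G$ lie within $o(1)$ of $\tau_\gamma$, uniformly in $\gamma$. Suppose the minimizer is unique for every $\gamma$. It is then continuous in $\gamma$, because $G$ is jointly continuous.

By (EC.4), VaR at the minimizer changes by order $N$ between $\gamma=4$ and $\gamma=6$. For an integer $n$ between the two values, the continuous quantity $\mathbb P(X>n)-(1-\beta)$ vanishes somewhere along this path. The minimizer is then a corner, which is a contradiction. ∎

### EC.2.6. Proof of Proposition 3

Jensen's inequality gives $\Psi\le G$. The centered variable $X-\mathbb E[X\mid\Theta]$ has variance at most $NM^2/4$. By Cauchy–Schwarz, its CVaR is at most $\frac M2\sqrt{\beta N/(1-\beta)}$. Subadditivity gives the first bound, and the second follows because $\Psi(\tau_{\rm av})\le\min G$. Since $X\ge0$,
$$(1-\beta)G(\tau_{\rm av})\le\mathbb EX(\tau_{\rm av})\le\Psi(\tau_{\rm av})\le\min G .$$

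*Part 1.* Choose $\tau_0\in(0,1)$ with $p_0=p(\tau_0)\ne1/2$, and write $a_0=a(\tau_0)$ and $b_0=b(\tau_0)$. For small $\epsilon>0$, give the two scenarios the costs
$$K_\pm=p_0\mp\epsilon b_0,\qquad L_\pm=1-p_0\pm\epsilon a_0 .$$
At $\tau_0$, both have mean $m_0=a_0p_0+b_0(1-p_0)$ per decision. The slopes of these means are $\pm\rho$, with $\rho=\epsilon m_0$. Since $\Psi/N$ is the larger of the two means, $\tau_{\rm av}=\tau_0$. The variances per decision satisfy
$$\sigma_+^2-\sigma_-^2=4\epsilon a_0b_0(1-2p_0)\ne0 .$$

For fixed $z$, the variable $(X(\tau_0+z/\sqrt N)-Nm_0)/\sqrt N$ has bounded second moments. It converges in law to the equal mixture of the laws $\mathcal N(\pm\rho z,\sigma_\pm^2)$. Its CVaR therefore converges to the CVaR $h(z)$ of that mixture.

At $z=0$ the mixture has a unique $\beta$-quantile $\nu_0$, which is positive because $\beta>1/2$. Let $\bar\Phi$ be the standard normal tail. The envelope theorem gives
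$$h'(0)=\frac{\rho}{2(1-\beta)}\big[\bar\Phi(\nu_0/\sigma_+)-\bar\Phi(\nu_0/\sigma_-)\big]\ne0 .$$
So $h(z)<h(0)$ for some $z$, and
$$G(\tau_{\rm av})-\min G\ge\big(h(0)-h(z)-o(1)\big)\sqrt N .$$

*Part 2.* Take one scenario and a piecewise linear $p$ with $p(\epsilon)=\frac12-\epsilon$ and $p(1-\epsilon)=\frac12+\epsilon$. Put $\ell=(1-2\epsilon)/(1+2\epsilon)$ and $\phi=(1-\beta)/N$. Let $K=1$, and let $L=\ell/\phi$ with probability $\phi$ and $L=0$ otherwise. Then $p(\tau_{\rm av})=1/(1+\ell)$, so $\tau_{\rm av}=1-\epsilon$.

The total false negative loss is nonzero with probability at most $1-\beta$. Its CVaR is therefore its mean divided by $1-\beta$, which gives
$$G(\tau_{\rm av})\ge\frac{N\,b(1-\epsilon)\,\ell}{1-\beta}.$$
On the other hand, $G(0)=N\alpha+O(\sqrt N)$. Let $N\to\infty$ and then $\epsilon\to0$. Both $b(1-\epsilon)\ell$ and $\alpha$ tend to $1/2$, so $G(\tau_{\rm av})/\min G$ approaches $1/(1-\beta)$. ∎
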